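# When the adjoint is the gradient of the value: a sharp criterion for the belief-space maximum principle with discrete observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the optimal control of a diffusion that is measured, with noise, at finitely many times. Bayer, Ben Naamia, von Schwerin and Tempone derived a maximum principle for this problem. They identified its adjoint with the flat derivative of the value function, assuming convexity and the existence of that derivative. We determine when both assumptions can be dropped, for smooth bounded state costs of arbitrary shape.

For linear Gaussian dynamics and a separate, strongly convex control cost, the identity holds at all positive times from every prior of finite variance, provided the likelihood satisfies an explicit *score condition*. We require that the optimal control is initially unsaturated and that the choice of sensor has no ties.

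Conversely, consider smooth diffusions with additive control and likelihoods analytic in the observation, and let the costs also depend on linear filters of the control. Then linear Gaussian dynamics and the score condition are both necessary for the identity to hold for all costs and priors. For general models with backward uniqueness, the identity holds from a dense $G_\delta$ set of priors.

## 1. Introduction

A controller that measures a diffusion only at isolated times must act on its belief, the conditional law of the hidden state. Dynamic programming describes optimal actions through the derivative of the value function with respect to the belief. The maximum principle describes them through an adjoint, the cost-to-go of the optimal policy as a function of the hidden state. The two descriptions agree when the adjoint is that derivative.

The value function is concave, and it can have a kink wherever two continuations tie. In many fully observed problems, optimal trajectories avoid such kinks. Here this is far from evident. A finite dimensional control moves an infinite dimensional belief, and each observation moves it again in a direction that the controller does not choose. We identify the models with additive control in which the kinks are nevertheless always avoided.

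### 1.1. Literature review

Maximum principles under continuous observation are classical [4, 5]; see [6] for a recent treatment of Markov chains. For discrete observations, Bayer, Djehiche, Rezvanova and Tempone [3] derived the Hamilton–Jacobi–Bellman (HJB) equation, assuming a differentiable value function.

Our starting point is [1], which gives the corresponding Pontryagin system. Section 2.7 of [1] identifies the adjoint with the flat derivative. It assumes convexity, and that the value function has a continuous flat derivative with two bounded space derivatives. The sequel [2] develops numerical methods and duality bounds.

Differentiability along optimal trajectories is well understood in finite dimensions [7] and in nonconcave dynamic programming [8, 9]. On spaces of measures, Bonnet and Frankowska [10] prove semiconcavity and sensitivity relations. Briani and Cardaliaguet [11] and Cardaliaguet and Souganidis [12] obtain uniqueness and regularity along optimal trajectories of nonconvex mean field control problems. These are the closest results that we know. Their controls are feedbacks on the full state and their measure flows are deterministic; the extension to common noise is left open in [12]. Bouchard and Tan [13] prove $C^1$ regularity for controls adapted to a common noise, in a setting with a strictly concave reformulation.

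We borrow several ideas. The representation of the value by cost-to-go functions is due to Smallwood and Sondik [14]. Our envelope arguments follow Danskin [15] and Milgrom and Segal [16]. One counterexample uses branching after an abnormal arc, a mechanism found in sub-Riemannian geometry by Mietton and Rizzi [17]. The other uses proper scoring rules in the form given by Savage [18].

### 1.2. Our contribution

All results concern bounded smooth state costs, with no convexity in the state.

First, we prove the differentiability that [1] assumes (Theorem 2.6). The setting is linear Gaussian dynamics with a separate, strongly convex control cost. The likelihood must satisfy the score condition: as functions of the state, its derivatives in the state are linear combinations of itself and its derivatives in the observation. Along any optimal policy that is initially unsaturated and has no sensing ties, the adjoint is then the flat derivative at all positive times. The HJB equation also holds classically along the optimal belief. The two side conditions hold automatically for unconstrained controls and almost every sensing price.

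Second, we show that these structural hypotheses cannot be weakened (Theorem 2.9). Take any smooth diffusion with additive control and any smooth likelihood that is analytic in the observation. Suppose that the drift is not affine, or the diffusion matrix is not constant, or the score condition fails. Then, after noiseless linear filters of the control are added to the state, there are costs and a prior for which an optimal belief stays on a kink for a whole time interval.

Third, for general models with backward uniqueness, we show that the identity holds from a dense $G_\delta$ set of priors (Theorem 2.10).

### 1.3. Organization of the paper

Section 2 contains the model and the results. Section 3 tests the score condition on concrete sensors, and Section 4 concludes. The proofs are in the appendices.

### 1.4. Notation

We write $\langle U,\mu\rangle=\int U\,d\mu$. The space $\mathcal P_2$ of probability measures on $\mathbb R^d$ with finite second moment carries the Wasserstein metric. The space $\mathcal X$ consists of the functions in $C_b^2(\mathbb R^d)$ with Lipschitz Hessian. Its closed norm balls are compact and metrizable for $C^2_{\rm loc}$ convergence, which agrees on them with pointwise convergence. Closures refer to this topology.

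A *flat derivative* of $V$ at $\mu$ is a Borel function $F$ of at most quadratic growth such that
$$\lim_{\varepsilon\downarrow0}\frac{V((1-\varepsilon)\mu+\varepsilon\nu)-V(\mu)}{\varepsilon}=\langle F,\nu-\mu\rangle\qquad\text{for all }\nu\in\mathcal P_2 .$$
We normalize it by $\langle F,\mu\rangle=V(\mu)$ and denote it by $\frac{\delta V}{\delta\mu}(\mu,\cdot)$.

## 2. Partially observed control with discrete observations

### 2.1. Formulation

Let $0=t_0<t_1<\dots<t_N<t_{N+1}=T$. The $n$-th *slab* is $[t_n,t_{n+1}]$. Its right endpoint, which precedes the next observation, is written $t_{n+1}^-$. Statements about all times include these endpoints. The model is
$$dX_t=b_t(X_t,\alpha_t)\,dt+\sigma_t(X_t,\alpha_t)\,dW_t,\qquad X_0\sim\mu_0\in\mathcal P_2 .$$
Given the past, the observation $Y_n\in\mathbb R^q$ has density $\pi_n(\cdot\mid X_{t_n},\beta_n)$.

A policy $u$ consists of Borel maps $\alpha_t(y_1,\dots,y_n)\in\mathcal A_n$ on the $n$-th slab and $\beta_n(y_1,\dots,y_{n-1})\in\mathcal B_n$. Its cost is
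$$J(u)=\mathbb E\Big[\int_0^Tf_t(X_t,\alpha_t)\,dt+\sum_{n=1}^Nc_n(X_{t_n},\beta_n)+g(X_T)\Big].$$

**Assumption 2.1** (in force throughout).

- **(H1)** The sets $\mathcal A_n,\mathcal B_n$ are compact subsets of Euclidean spaces. The functions $b,\sigma,f$ (on each slab), $c_n$ and $g$ are jointly continuous, together with their $x$-derivatives of orders 1 to 3. These derivatives are bounded, and so are $\sigma,f,c_n,g$.
- **(H2)** Each $\pi_n$ is positive, and is bounded when $y$ ranges over a compact set. It is jointly continuous together with its $x$-derivatives up to order 3, and
$$\sup_{x_0}\int\sup_{\beta,\ |x-x_0|\le1}|\nabla_x^j\pi_n(y\mid x,\beta)|\,dy<\infty,\qquad 0\le j\le3 .$$

### 2.2. Belief-state reformulation and cost-to-go functions

Let $\mathcal G_{t,a}$ be the generator of the state equation. For $s\le t$ in one slab and a deterministic control $\alpha$, let $P^\alpha_{s,t}$ be the transition operator. Put
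$$T^\alpha_{s,t}U=P^\alpha_{s,t}U+\int_s^tP^\alpha_{s,r}f_r(\cdot,\alpha_r)\,dr,\qquad 
\mathcal J_n^\beta[U]=c_n(\cdot,\beta)+\int U^y\,\pi_{\beta,y}\,dy .$$
Here $\pi_{\beta,y}=\pi_n(y\mid\cdot,\beta)$, and in the second formula $(U^y)_y$ is a Borel family of functions. The Hamiltonian is
$$\mathcal H_t(\mu,U)=\min_{a\in\mathcal A_n}\langle f_t(\cdot,a)+\mathcal G_{t,a}U,\mu\rangle .$$

The expected cost of a policy started at time $t$ is a function of the initial state. Let $\Gamma_t$ be the closure of the set of these functions. The value function and its set of *active costates* are
$$V_t(\mu)=\inf_{U\in\Gamma_t}\langle U,\mu\rangle,\qquad M_t(\mu)=\operatorname*{argmin}_{U\in\Gamma_t}\langle U,\mu\rangle .$$
We use these formulas for unnormalized measures as well. The value of choosing the sensor $\beta$ is
$$\Phi_n(\beta,\mu)=\langle c_n(\cdot,\beta),\mu\rangle+\int V_{t_n}(\pi_{\beta,y}\mu)\,dy .$$

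**Definition 2.2.** A pair $(t,\mu)$ is *regular* if $M_t(\mu)$ has exactly one element.

**Lemma 2.3.** *Let $\mu\in\mathcal P_2$.*

*(a) The sets $\Gamma_t$ are compact and uniformly bounded in $\mathcal X$. The functions $T^\alpha_{s,t}U$ with $U\in\Gamma_t$ form a dense subset of $\Gamma_s$. The functions $\mathcal J^\beta_n[U]$ with $U^y\in\Gamma_{t_n}$ form a dense subset of $\Gamma_{t_n^-}$.*

*(b) If $M_t(\mu)=\{U\}$, then $\frac{\delta V_t}{\delta\mu}(\mu,\cdot)$ exists and equals $U$. If, moreover, $t$ is interior to a slab, then $\partial_tV_t(\mu)=-\mathcal H_t(\mu,U)$.*

*(c) If $V_t$ has a flat derivative at $\mu$, then all elements of $M_t(\mu)$ coincide with it on $\operatorname{supp}\mu$, and they have the same gradient there.*

### 2.3. Pontryagin formulation

Let $\bar u=(\bar\alpha,\bar\beta)$ be an optimal policy. Its belief $\bar\mu$ and its adjoint $\bar U$ depend on the observation history, which we suppress. They are given by
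$$\bar\mu_t=\bar\mu_sP^{\bar\alpha}_{s,t},\quad \bar\mu_{t_n}\propto\pi_{\bar\beta_n,y_n}\bar\mu_{t_n^-},\qquad 
\bar U_T=g,\quad\bar U_s=T^{\bar\alpha}_{s,t}\bar U_t,\quad\bar U_{t_n^-}=\mathcal J_n^{\bar\beta_n}[\bar U_{t_n}].\tag{1}$$
This is the integrated form of the forward–backward system in [1, Proposition 2.11]. The minimum conditions of that proposition hold for every active costate, and not only for $\bar U$.

**Proposition 2.4.** *For almost every history the following hold.*

*(a) $\bar U_t\in M_t(\bar\mu_t)$ for all $t$, and $T^{\bar\alpha}_{s,t}M_t(\bar\mu_t)\subset M_s(\bar\mu_s)$ for $s\le t$ in one slab.*

*(b) For a.e. $t$ and all $U\in M_t(\bar\mu_t)$, the action $\bar\alpha_t$ attains $\mathcal H_t(\bar\mu_t,U)$.*

*(c) For every Borel selection $U^y\in M_{t_n}(\pi_{\bar\beta_n,y}\bar\mu_{t_n^-})$ we have $\mathcal J_n^{\bar\beta_n}[U]\in M_{t_n^-}(\bar\mu_{t_n^-})$. The sensor $\bar\beta_n$ minimizes both $\langle\mathcal J_n^\beta[U],\bar\mu_{t_n^-}\rangle$ and $\Phi_n(\beta,\bar\mu_{t_n^-})$.*

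By Lemma 2.3(c), the adjoint equals the flat derivative on $\operatorname{supp}\bar\mu_t$ whenever that derivative exists. Convexity plays no part in this. The substantial question is existence.

### 2.4. The adjoint as the derivative of the value function

We use two structural conditions.

- **(L)** The dynamics are $dX_t=(AX_t+b_*+B\alpha_t)\,dt+\sigma\,dW_t$ with constant coefficients. The matrix $\sigma$ may be degenerate.
- **(C)** The sets $\mathcal A_n$ are convex, and $f_t(x,a)=f^0_t(x)+\ell_t(a)$. The function $\ell_t$ is strongly convex uniformly in $t$, and $\nabla_a\ell$ is continuous on each slab.

**Definition 2.5.** A likelihood $\pi(y\mid x)$ satisfies the *score condition* if $\nabla_y\pi$ is continuous, is bounded when $y$ ranges over a compact set, and for almost every $y$,
$$\partial_{x_i}\pi(y\mid\cdot)\in\operatorname{span}\{\pi(y\mid\cdot),\ \partial_{y_1}\pi(y\mid\cdot),\dots,\partial_{y_q}\pi(y\mid\cdot)\}\qquad\text{for all }i.\tag{S}$$

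An optimal policy is *initially unsaturated* if $\bar\alpha_t\in\operatorname{int}\mathcal A_0$ for a.e. $t$ in some interval $(0,\delta)$. It has *no sensing ties* if, almost surely, each $\Phi_n(\cdot,\bar\mu_{t_n^-})$ has a unique minimizer. The second property is automatic when the sensors are fixed.

**Theorem 2.6** (Maximum principle with the derivative as costate). *Assume (L) and (C), and let every $\pi_n(\cdot\mid\cdot,\beta)$ satisfy the score condition. Let $\mu_0\in\mathcal P_2$ be arbitrary. Let $\bar u$ be an optimal policy that is initially unsaturated and has no sensing ties. Then almost surely, for all $t\in(0,T]$, the pair $(t,\bar\mu_t)$ is regular, the flat derivative exists, and*
$$\frac{\delta V_t}{\delta\mu}(\bar\mu_t,x)=\bar U_t(x)\qquad\text{for all }x\in\mathbb R^d.\tag{2}$$
*At all times interior to a slab, $(\partial_tV_t)(\bar\mu_t)$ exists and*
$$(\partial_tV_t)(\bar\mu_t)+\mathcal H_t\Big(\bar\mu_t,\frac{\delta V_t}{\delta\mu}(\bar\mu_t,\cdot)\Big)=0.\tag{3}$$

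The two conditions on the policy can often be omitted.

**Proposition 2.7.** *(a) Suppose that (L) and (C) hold with $\mathcal A_n=\mathbb R^{d_\alpha}$, and that controls are square integrable in time. Then the $\mathcal A_n$ can be replaced by closed balls without changing $V$ or the optimal policies, and optimal controls are a.e. interior to these balls.*

*(b) Add $\kappa_n\cdot\gamma_n(\beta)$ to $c_n$, where $\gamma_n$ is continuous and injective with values in a Euclidean space. For every prior and Lebesgue-almost every $\kappa=(\kappa_1,\dots,\kappa_N)$, no optimal policy has sensing ties.*

### 2.5. Necessity of the hypotheses

**Definition 2.8.** A *smooth model* on $\mathbb R^p$ is a triple $(b_0,\sigma_0,\pi)$ with the following properties. The coefficients $b_0,\sigma_0$ have bounded derivatives of all positive orders, and $\sigma_0$ is bounded. The likelihood $\pi(y\mid s)$ satisfies (H2) and is real analytic in $y$. It is jointly smooth, and each derivative is bounded when $y$ ranges over a compact set.

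A *problem built on the model* has state $X=(S,Z)$, with
$$dS_t=(b_0(S_t)+B_1\alpha_t)\,dt+\sigma_0(S_t)\,dW_t,\qquad \dot Z_t=A_2Z_t+B_2\alpha_t,\qquad Y_n\sim\pi(\cdot\mid S_{t_n}).$$
The dimensions of $\alpha$ and $Z$, the constant matrices, the observation times and the prior are arbitrary. The costs and control sets satisfy (H1) and (C).

The variable $Z$ records quantities such as accumulated actuation. It affects neither $S$ nor the observations.

**Theorem 2.9** (Classification). *For a smooth model, the following are equivalent.*

1. *In every problem built on the model, every initially unsaturated optimal policy satisfies (2) almost surely for all $t\in(0,T]$.*
2. *The drift $b_0$ is affine, the matrix $\sigma_0\sigma_0^\top$ is constant, and $\pi$ satisfies the score condition.*

*If statement 2 fails, there is a problem with one observation and an optimal policy, interior to the control sets throughout, such that $V_t$ has no flat derivative at $\bar\mu_t$ for any $t$ in an interval $[0,\tau]$ with $\tau>0$.*

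### 2.6. General models and generic priors

**Theorem 2.10.** *Suppose that every $P^\alpha_{s,t}$ is injective on $\mathcal X$. Then there is a dense $G_\delta$ set of priors in $\mathcal P_2$ from which every optimal policy almost surely satisfies (2) at all times, and (3) at all times interior to a slab.*

*Injectivity holds under (L). It also holds if $b$ is bounded and $\sigma\sigma^\top$ is independent of the control, uniformly elliptic, and uniformly Lipschitz in $t$.*

## 3. Examples

### 3.1. Additive noise with controlled precision

Let $Y_n=CX_{t_n}+\operatorname{diag}(\beta_n)\xi_n$, where $\xi_n$ is standard Gaussian and $\beta_n$ ranges over a compact subset of $(0,\infty)^q$. Then $\nabla_x\pi=-C^\top\nabla_y\pi$, so (S) holds. The sensing cost $\sum_i\kappa_{n,i}/\beta_i$ of [1] has the form required in Proposition 2.7(b).

Assume (L) and (C) with unconstrained $\alpha$. Then, for every prior and almost every $\kappa$, the identity (2) holds at all positive times along every optimal policy.

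### 3.2. Nonlinear sensors and the dual effect

Let $Y=h(S)+\xi$, where $\xi$ is standard Gaussian and $h$ has bounded derivatives of all positive orders. Put $E=\operatorname{span}\{1,h_1,\dots,h_q\}$. The span in (S) is $\pi E$, and
$$\partial_{s_i}\log\pi=y\cdot\partial_ih-\tfrac12\partial_i|h|^2.$$
Hence (S) holds exactly when $E$ contains all the functions $\partial_ih_j$ and $\partial_i|h|^2$.

For $p=q=1$ this forces $h$ to be affine, because $h'=\lambda h+c$ must be bounded. Thus the sensor $h=\tanh$ admits a counterexample even with linear dynamics.

The sensor $h(s)=(2\cos s,\sin s)$ also fails, because $(|h|^2)'=-3\sin2s$. In contrast,
$$h(s)=(2\cos s,\ \sin s,\ \cos2s,\ \sin2s)$$
satisfies (S). Its Fisher information is $5+3\sin^2s$, so the control changes the quality of the measurement. Theorem 2.6 therefore covers problems with a dual effect [19].

## 4. Conclusion

**Summary of contributions.** For smooth models with additive control, the adjoint is always the derivative of the value, in the sense of Theorem 2.9, exactly when the dynamics are linear Gaussian and the score condition holds. For other models with backward uniqueness, it is the derivative from generic priors.

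**Limitations.** Our state costs are bounded and smooth, so the quadratic and discontinuous costs in the experiments of [1] are not covered. As in [1], an optimal policy is taken as given. Our likelihoods depend on the past only through the current state and $\beta_n$. The counterexamples use the noiseless variable $Z$, and in the sensor counterexample one control cost is only $C^1$.

**Future directions.** It remains to classify models in which the control enters multiplicatively, and to treat unbounded state costs.

## Appendix A. Proofs for Sections 2.2 and 2.3

We use the measurable maximum theorem [20, Theorem 18.19 and Corollary 18.14]. If $F(\omega,k)$ is measurable in $\omega$ and continuous in $k$, where $k$ ranges over a compact metric space, then $\operatorname{argmin}F(\omega,\cdot)$ has a sequence of measurable selections that is dense in it for every $\omega$.

### A.1. Proof of Lemma 2.3

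**Step 1: the sets $\Gamma_t$.** By (H1), the first three derivatives of the stochastic flow have moments of all orders, bounded uniformly in the starting point and the control [21]. Hence $T^\alpha_{s,t}$ maps bounded subsets of $C^3_b$ to bounded subsets, uniformly in $\alpha,s,t$. By (H2), so does $\mathcal J^\beta_n$. This proves compactness and the uniform bound.

Splitting a policy at $t$, or at $t_n$, puts its cost-to-go in the form stated in (a). Conversely, both operators are continuous under bounded pointwise convergence. A Borel family $U^y\in\Gamma_{t_n}$ is a pointwise limit of Borel families with finitely many values, each the cost-to-go of a policy. Such families define policies. This proves (a).

Itô's formula also gives, uniformly in $\alpha$ and on bounded subsets of $\mathcal X$,
$$\Big|T^\alpha_{s,t}U(x)-U(x)-\int_s^t\big(f_r(x,\alpha_r)+\mathcal G_{r,\alpha_r}U(x)\big)\,dr\Big|\le C(1+|x|^2)(t-s)^{3/2}.\tag{4}$$
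Indeed, the integrand changes by at most $C(1+|x|)|x'-x|$ when $x$ is replaced by $x'$, and $\mathbb E|X_r-x|\le C(1+|x|)\sqrt{r-s}$. Summing (4) over fine partitions gives the backward Kolmogorov equation.

**Step 2: the derivative in $\mu$.** The pairing $\langle U,\mu\rangle$ is jointly continuous for $U\in\Gamma_t$ and weak convergence of $\mu$. Thus $M_t$ is upper semicontinuous, and so is $\operatorname{diam}M_t(\mu)$. In particular, the regular beliefs form a $G_\delta$ set.

Let $\mu_\varepsilon=(1-\varepsilon)\mu+\varepsilon\nu$, $U_\varepsilon\in M_t(\mu_\varepsilon)$ and $U\in M_t(\mu)$. Then
$$\langle U_\varepsilon,\nu-\mu\rangle\le\varepsilon^{-1}\big(V_t(\mu_\varepsilon)-V_t(\mu)\big)\le\langle U,\nu-\mu\rangle .$$
The directional derivative is therefore $\min_{U\in M_t(\mu)}\langle U,\nu-\mu\rangle$. This gives the first claim in (b).

If a flat derivative $F$ exists, then $\langle F,\nu\rangle=\min_{M_t(\mu)}\langle U,\nu\rangle$ for all $\nu$. Dirac masses show that $F$ is the pointwise minimum of $M_t(\mu)$. Take $\nu$ with an atom at each point of a dense sequence. Its minimizer $U_0\in M_t(\mu)$ equals $F$ at those points. Hence $U_0\le U$ everywhere for all $U\in M_t(\mu)$, and $F=U_0$. The nonnegative function $U-U_0$ has zero $\mu$-integral, so it vanishes with its gradient on $\operatorname{supp}\mu$. This proves (c).

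**Step 3: the derivative in time.** Let $s\le t\le s'$ and $h=s'-s\downarrow0$. By (a) and (4),
$$V_s(\mu)=\min_{U'\in\Gamma_{s'}}\{\langle U',\mu\rangle+h\mathcal H_t(\mu,U')\}+o(h).$$
Let $U^1$ attain this minimum, and let $U^0\in M_{s'}(\mu)$. Then
$$h\mathcal H_t(\mu,U^1)+o(h)\le V_s(\mu)-V_{s'}(\mu)\le h\mathcal H_t(\mu,U^0)+o(h).$$
Since $T^\alpha_{t,s'}U^i\in\Gamma_t$, estimate (4) shows that every limit point of $U^0$ or $U^1$ lies in $\Gamma_t$. It minimizes $\langle\cdot,\mu\rangle$ there, so it equals $U$. This completes (b). ∎

### A.2. Proof of Proposition 2.4

**Step 1: propagation of optimality.** Optimality means $\bar U_0\in M_0(\mu_0)$. For $U\in\Gamma_t$ we have $T^{\bar\alpha}_{s,t}U\in\Gamma_s$ and
$$\langle T^{\bar\alpha}_{s,t}U-\bar U_s,\bar\mu_s\rangle=\langle U-\bar U_t,\bar\mu_t\rangle.$$
This gives (a) on a slab once $\bar U$ is active at its left endpoint. At an observation,
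$$\langle\mathcal J_n^\beta[U],\mu\rangle=\Phi_n(\beta,\mu)+\int\big[\langle U^y,\pi_{\beta,y}\mu\rangle-V_{t_n}(\pi_{\beta,y}\mu)\big]\,dy.\tag{5}$$
The integrand is nonnegative, and it vanishes for a measurable selection of minimizers. Thus $V_{t_n^-}(\mu)=\min_\beta\Phi_n(\beta,\mu)$. Moreover, $\mathcal J^\beta_n[U]$ is active exactly when $\beta$ minimizes $\Phi_n$ and $U^y$ is active for a.e. $y$. Induction on $n$ gives (a) and (c).

**Step 2: needle variation.** Let $t$ be interior to a slab and a point of approximate continuity of $\bar\alpha$. For $U\in M_t(\bar\mu_t)$ and a constant action $a$, part (a) gives
$$\langle T^{\bar\alpha}_{s,t}U,\bar\mu_s\rangle\le\langle T^a_{s,t}U,\bar\mu_s\rangle.$$
Apply (4), divide by $t-s$, and let $s\uparrow t$. Since $\bar\mu_s\to\bar\mu_t$ in $\mathcal P_2$, we obtain (b). ∎

## Appendix B. Proofs for Section 2.4

### B.1. Proof of Theorem 2.6

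We first show, forward in time, that all active costates have the same mean gradient in the controllable directions. We then show, backward in time, that this finite dimensional information determines the whole costate.

Let $\mathcal N=\bigcap_{j\ge0}\ker B^\top(A^\top)^j$. This space is invariant under $e^{rA^\top}$ for all real $r$. A vector $v$ belongs to it exactly when $B^\top e^{rA^\top}v$ vanishes on an interval. Call $(t,\mu)$ *balanced* if
$$\langle\nabla U-\nabla U',\mu\rangle\in\mathcal N\qquad\text{for all }U,U'\in M_t(\mu).$$
As in A.1, the balanced beliefs form a $G_\delta$ set. The sets of histories used below are therefore Borel, and Fubini's theorem applies to them.

**Step 1: the momentum equation.** Fix $U\in\Gamma_t$, a belief $\mu$ at time $s$, and a control $\alpha$ on $[s,t]$. Put $\mu_r=\mu P^\alpha_{s,r}$ and $p_r=\langle\nabla T^\alpha_{r,t}U,\mu_r\rangle$. The flow from $r$ to $t$ has derivative $e^{(t-r)A}$, so
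$$\dot p_r=-A^\top p_r-\langle\nabla f_r^0,\mu_r\rangle.\tag{6}$$
The functional $\alpha\mapsto\langle T^\alpha_{s,t}U,\mu\rangle$ has gradient $\nabla\ell_r(\alpha_r)+B^\top p_r$. Any minimizer therefore satisfies
$$\alpha_r=\operatorname*{argmin}_{a\in\mathcal A_n}\{\ell_r(a)+a\cdot B^\top p_r\}\quad\text{for a.e. }r.\tag{7}$$
By strong convexity, the right side is uniformly Lipschitz in $B^\top p_r$.

**Step 2: balance between observations.** Let $0<t<\min(\delta,t_1)$ and $U,U'\in M_t(\bar\mu_t)$. By Proposition 2.4(a), $\bar\alpha$ minimizes both $\langle T^\alpha_{0,t}U,\mu_0\rangle$ and $\langle T^\alpha_{0,t}U',\mu_0\rangle$. It is interior, so the two momenta satisfy
$$B^\top p_r=-\nabla\ell_r(\bar\alpha_r)=B^\top p'_r\quad\text{for a.e. }r\in(0,t).$$
By (6), $p_r-p'_r=e^{(t-r)A^\top}(p_t-p_t')$. Hence $p_t-p'_t\in\mathcal N$, and $(t,\bar\mu_t)$ is balanced.

The same formula, with Proposition 2.4(a), shows that balance at one time implies balance at all later times of the same slab.

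**Step 3: balance survives an observation.** Write $\mu=\bar\mu_{t_n^-}$ and $\pi_y=\pi_{\bar\beta_n,y}$, and suppose that $(t_n^-,\mu)$ is balanced. Let $U^y,\tilde U^y$ be Borel selections of $M_{t_n}(\pi_y\mu)$, and put $D^y=U^y-\tilde U^y$.

We may switch from one selection to the other on any Borel set $E$. By Proposition 2.4(c), $\int_E\pi_yD^y\,dy$ is then a difference of two elements of $M_{t_n^-}(\mu)$. Since $E$ is arbitrary,
$$\langle\pi_y\nabla D^y,\mu\rangle+\langle D^y\nabla_x\pi_y,\mu\rangle\in\mathcal N\quad\text{for a.e. }y.\tag{8}$$

The function $v(y)=V_{t_n}(\pi_y\mu)$ is locally Lipschitz, hence differentiable at a.e. $y$. At such a point, the $C^1$ functions $y'\mapsto\langle U^y\pi_{y'},\mu\rangle$ and $y'\mapsto\langle\tilde U^y\pi_{y'},\mu\rangle$ both touch $v$ from above. Their values and gradients at $y$ therefore agree:
$$\langle D^y\pi_y,\mu\rangle=0,\qquad\langle D^y\nabla_y\pi_y,\mu\rangle=0 .$$
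By (S), the second term of (8) vanishes. Applying this to a dense sequence of selections shows that $(t_n,\pi_y\mu)$ is balanced for a.e. $y$.

Thus, almost surely, $(t,\bar\mu_t)$ is balanced for all $t>0$.

**Step 4: regularity passes backward through a slab.** Let $t=t_{n+1}^-$, and let $s$ lie in the same slab. Suppose that $(s,\bar\mu_s)$ is balanced and $(t,\bar\mu_t)$ is regular. Take $U\in M_s(\bar\mu_s)$, and write $U=\lim_jT^{\alpha^j}_{s,t}U^j$ with $U^j\in\Gamma_t$.

Along a subsequence, $U^j\to U^+$ in $\Gamma_t$, and $\alpha^j$ converges weakly in $L^2$ to an admissible $\alpha$. By (L), the state costs converge. By weak lower semicontinuity of $\int\ell_r(\alpha_r)\,dr$, we get $U=T^\alpha_{s,t}U^++c$ for a constant $c\ge0$. Minimality of $U$ forces $c=0$, and $\alpha$ satisfies (7).

The control $\bar\alpha$ also satisfies (7), with momentum $\bar p$. Balance gives $p_s-\bar p_s\in\mathcal N$. The laws $\mu_r$ and $\bar\mu_r$ differ by a translation of size at most $C\int_s^r|\alpha-\bar\alpha|$. Solving (6) forward from $s$ yields
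$$|\alpha_r-\bar\alpha_r|\le C|B^\top(p_r-\bar p_r)|\le C'\int_s^r|\alpha-\bar\alpha|\quad\text{for a.e. }r.$$
By Gronwall's lemma, $\alpha=\bar\alpha$. Then $U^+\in M_t(\bar\mu_t)=\{\bar U_t\}$, and $U=\bar U_s$.

**Step 5: regularity passes backward through an observation.** Keep the notation of Step 3, and suppose that $(t_n,\pi_y\mu)$ is regular for a.e. $y$. By Scheffé's lemma, $\beta\mapsto\pi_n(\cdot\mid x,\beta)$ is continuous in $L^1(dy)$ for each $x$. Since $V_{t_n}$ is Lipschitz in total variation, $\Phi_n(\cdot,\mu)$ is continuous.

Take $U\in M_{t_n^-}(\mu)$ and write $U=\lim_j\mathcal J_n^{\beta^j}[U_j]$. By (5) and the absence of ties, $\beta^j\to\bar\beta_n$, and the integral in (5) tends to zero. The $L^1$ continuity allows us to replace $\beta^j$ by $\bar\beta_n$ in that integral. Along a subsequence,
$$\langle U_j^y,\pi_y\mu\rangle\to V_{t_n}(\pi_y\mu)\quad\text{for a.e. }y.$$
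Compactness and regularity give $U^y_j\to\bar U^y_{t_n}$ for a.e. $y$. Dominated convergence and the $L^1$ continuity then give $U=\bar U_{t_n^-}$.

**Step 6: conclusion.** Since $\Gamma_T=\{g\}$, every belief is regular at $T$. Backward induction with Steps 4 and 5 gives regularity for all $t>0$, almost surely. Lemma 2.3(b) and Proposition 2.4(a) give (2) and (3). ∎

### B.2. Proof of Proposition 2.7

**(a)** We argue backward in $n$. Once the controls on later slabs are bounded, the cost-to-go functions at $t_{n+1}^-$ are uniformly Lipschitz. By (L), the cost-to-go from slab $n$, apart from the integral of $\ell$ over that slab, is then Lipschitz in $\alpha$ for the $L^1$ norm. Its Lipschitz constant $L_n$ does not depend on the initial state.

Choose $R_n$ so that $\ell_t(a)>\ell_t(0)+L_n|a|$ for $|a|\ge R_n$. Replacing such actions by $0$ lowers the cost from every initial state, strictly if they occur on a set of positive measure. The balls of radii $R_n$ have the stated properties.

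**(b)** The function $\kappa\mapsto V_0(\mu_0;\kappa)$ is concave, hence differentiable almost everywhere. Fix a point of differentiability. Along any minimizing sequence of policies, limit points of $(\mathbb E\gamma_n(\beta_n))_n$ are supergradients. They therefore equal the gradient.

Let $\bar u$ be optimal, let $\beta'$ be a Borel selection of $\operatorname{argmin}\Phi_n(\cdot,\bar\mu_{t_n^-})$, and let $E$ be a Borel set of histories of length $n-1$. On $E$, modify $\bar u$ by using $\beta'$ and then an $\varepsilon$-optimal continuation. The continuation can be chosen measurably from a countable family of policies whose costs are dense in $\Gamma_{t_n}$. The new policy is $\varepsilon$-optimal, so
$$\mathbb E\big[1_E(\gamma_n(\beta')-\gamma_n(\bar\beta_n))\big]=0.$$
Since $E$ is arbitrary and $\gamma_n$ is injective, $\beta'=\bar\beta_n$ almost surely. Applying this to a dense sequence of selections completes the proof. ∎

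## Appendix C. Proof of Theorem 2.9

The transition operators depend on $\sigma_0$ only through $a_0=\sigma_0\sigma_0^\top$. Thus statement 2 implies statement 1 by Theorem 2.6.

For the converse we construct two optimal policies that agree on $[0,\tau]$. Their adjoints, or the gradients of their adjoints, will differ on $\operatorname{supp}\bar\mu_t$ for each $t\le\tau$. Proposition 2.4(a) and Lemma 2.3(c) then exclude a flat derivative.

In both constructions $Z_0=0$ and $f^0=0$. Costs that grow in $Z$ are cut off smoothly outside a neighbourhood of its bounded reachable set.

### C.1. The drift is not affine or the diffusion matrix is not constant

Let $\mathcal G=\frac12a_0:\nabla^2+b_0\cdot\nabla$. For some $e\in\mathbb R^p$, the operator
$$K=[\partial_e,[\partial_e,\mathcal G]]=\tfrac12\partial_e^2a_0:\nabla^2+\partial_e^2b_0\cdot\nabla$$
is nonzero. Otherwise $b_0$ and $a_0$ would be affine, and the bounded function $a_0$ would be constant. Choose $s_0$ and $D\in C_c^\infty$ with $KD(s_0)=1$ and $\nabla D(s_0)\ne0$. Take a scalar control, $B_1=e$, $S_0=s_0$, and $t_1=2\tau$ with $\tau$ small.

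**Step 1: a control with prescribed sensitivity.** For a continuous control $\alpha$, let $\rho_t^\alpha$ be the law of $S_t$ and let $D^\alpha_t=P^\alpha_{t,t_1}D$. Let $L$ be a differential operator whose coefficients and their derivatives grow at most polynomially. Write $\{L\}^\alpha_t=\langle LD_t^\alpha,\rho^\alpha_t\rangle$. The Kolmogorov equations give
$$\frac d{dt}\{L\}^\alpha_t=\{[\mathcal G+\alpha_t\partial_e,L]\}^\alpha_t .$$
With $L_2=[\mathcal G,[\mathcal G,\partial_e]]$, it follows that
$$\frac{d^2}{dt^2}\{\partial_e\}^\alpha_t=\{L_2\}^\alpha_t-\alpha_t\{K\}^\alpha_t.\tag{9}$$

Put $R=|L_2D(s_0)|+1$. For controls bounded by $R$ and for $\tau\le1$,
$$|\{L\}^\alpha_t-LD(s_0)|\le C_L\tau,\qquad|\{L\}^\alpha_t-\{L\}^{\alpha'}_t|\le C_L\tau\|\alpha-\alpha'\|_\infty.\tag{10}$$
The first estimate follows from the Kolmogorov equations and the uniform $C_b^j$ bounds on $D_t^\alpha$. The second follows from $\|S_t^\alpha-S_t^{\alpha'}\|_{L^2}\le C\|\alpha-\alpha'\|_{L^1}$ and Duhamel's formula
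$$D_t^\alpha-D_t^{\alpha'}=\int_t^{t_1}(\alpha_r-\alpha'_r)P^\alpha_{t,r}\partial_eD_r^{\alpha'}\,dr.$$

By (10), for small $\tau$ the map
$$\alpha\longmapsto\frac{\{L_2\}_t^\alpha-(t-\tau)_+}{\{K\}_t^\alpha}$$
is a contraction of the ball of radius $R$ in $C[0,t_1]$. We also take $\tau$ so small that $\{\nabla\}_t^\alpha\ne0$ on that ball. Let $\alpha^1$ be the fixed point. By (9), there is $\lambda\in\mathbb R^2$ with
$$\{\partial_e\}_t^{\alpha^1}=\lambda_1+\lambda_2(t_1-t)+k(t),\qquad k(t)=\tfrac16(t-\tau)_+^3 .$$

**Step 2: removing the affine part.** Let $\dot Z^1=\alpha$ and $\dot Z^2=Z^1$, and put $\Psi(\alpha)=\mathbb E[D(S_{t_1})]-\lambda\cdot Z_{t_1}$. Take $\mathcal A_0=[-R-1,R+1]$. For every measurable control, Itô's formula gives
$$\langle D,\rho^\alpha_{t_1}-\rho^{\alpha^1}_{t_1}\rangle=\int_0^{t_1}(\alpha_t-\alpha^1_t)\langle\partial_eD_t^{\alpha^1},\rho_t^\alpha\rangle\,dt .$$
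Replacing $\rho^\alpha_t$ by $\rho^{\alpha^1}_t$ in the integral causes a quadratic error. Hence
$$\Psi(\alpha)\ge\Psi(\alpha^1)+\int_0^{t_1}k\,(\alpha-\alpha^1)\,dt-C\|\alpha-\alpha^1\|_{L^2}^2.\tag{11}$$

**Step 3: two global minimizers.** Choose $\varepsilon>0$ with $\varepsilon C\le\frac12$ and $\varepsilon\|k\|_\infty<1$. Put
$$\alpha^0=\alpha^1+\varepsilon k,\qquad E_0(\alpha)=\tfrac12\|\alpha-\alpha^0\|_{L^2}^2,\qquad E_1=E_0+\varepsilon\Psi-j,$$
where the constant $j$ makes $E_1(\alpha^1)=0$. By (11),
$$E_1(\alpha)\ge(\tfrac12-\varepsilon C)\|\alpha-\alpha^1\|^2_{L^2}\ge0.$$

Since $\int k>0$, there is $\Theta\in C_c^\infty(\mathbb R;[0,1])$ equal to $0$ near $\int\alpha^0$ and to $1$ near $\int\alpha^1$. On the first slab take $\ell_t(a)=\frac12(a-\alpha^0_t)^2$, and set
$$c_1(s,z)=\Theta(z^1)\big(\varepsilon D(s)-\varepsilon\lambda\cdot z-j\big).$$
On the second slab take $\mathcal A_1=[-1,1]$, $\ell(a)=a^2$ and $g=0$, so that the zero control is optimal there. The total cost is then
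$$(1-\Theta(Z^1_{t_1}))E_0(\alpha)+\Theta(Z^1_{t_1})E_1(\alpha)\ge0.$$
It vanishes at both $\alpha^0$ and $\alpha^1$. These two optimal controls are interior, and they agree on $[0,\tau]$.

For $t\le\tau$, their adjoints have $s$-gradients $0$ and $\varepsilon\nabla D_t^{\alpha^1}$ on $\operatorname{supp}\bar\mu_t$. These differ because $\{\nabla\}^{\alpha^1}_t\neq0$.

### C.2. The dynamics are linear and the score condition fails

Let $b_0(s)=A_0s+b_*$, and take $\sigma_0$ constant. Set $t_1=1$, $T=2$ and $S_0\sim N(0,I)$. The control is $\alpha=(\alpha^z,\alpha^\zeta)\in\mathbb R^p\times\mathbb R^k$, with $k$ chosen below. Take $Z=(z,\zeta)$ and
$$B_1\alpha=\alpha^z,\qquad\dot z=A_0z+\alpha^z,\qquad\dot\zeta=\alpha^\zeta .$$
Then $S^0=S-z$ is uncontrolled. Let $\rho$ be its law at time 1, which has full support, and let $Q$ be its transition operator from time 1 to time 2.

Each transition of $S^0$ is an invertible affine map followed by a Gaussian convolution. By Fourier transformation, it is injective both on finite signed measures and on bounded continuous functions. In particular, the functions $Q\varphi$, $\varphi\in C_b^\infty$, separate finite signed measures.

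Let $\mathcal W=\int_0^1e^{rA_0}e^{rA_0^\top}dr$. We use the coordinates
$$m=\mathcal W^{-1/2}e^{A_0}z_1,\qquad\xi=\mathcal W^{-1/2}z_2,$$
and write $z_1=Hm$ with $H$ invertible. The least energy $\frac12\int_1^2|\alpha^z|^2dt$ needed to join $z_1$ to $z_2$ is $\frac12|\xi-m|^2$. Given $m$ and the observation $y$, the posterior of $S^0_1$ is
$$\nu_{m,y}(ds)=\frac{\pi(y\mid s+Hm)\rho(ds)}{L(m,y)},\qquad L(m,y)=\int\pi(y\mid s+Hm)\rho(ds).$$

**Lemma C.1.** *There are $k$, $\varphi\in C_b^\infty(\mathbb R^p;\mathbb R^k)$, $\psi\in C_c^\infty(\mathbb R^k)$, a function $v\in C_b^\infty(\mathbb R^k;\mathbb R^p)$ bounded away from zero, and a Borel set $\mathcal Y\subset\mathbb R^q$ with nonempty interior, with the following properties. Put $w(m,y)=\langle Q\varphi,\nu_{m,y}\rangle$ and $w_y=w(0,y)$. Then $\psi(w_y)\ne0$ for a.e. $y\notin\mathcal Y$, while*
$$\psi(w_y)=0,\qquad\nabla_m\big[\psi(w(m,y))\big]_{m=0}=v(w_y)\qquad\text{for all }y\in\mathcal Y.\tag{12}$$

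*Proof.* Let $E_y$ be the span in (S), and let $r+1$ be its largest dimension. Some minor of order $r+1$, formed from point evaluations in $s$, is a nonzero analytic function of $y$. Hence $\dim E_y=r+1$ on an open set of full measure. Choose $y_0$ in this set at which (S) fails.

The measures $\partial_{y_j}\nu_{0,y}$ span $\{h\rho:h\in E_y,\ \langle h,\rho\rangle=0\}$. This space has dimension $r$ near $y_0$. At $y_0$, it does not contain all the measures $\partial_{m_i}\nu_{0,y_0}$. By the separation property, we can choose $\varphi_1,\dots,\varphi_{r+1}$ so that, with $w'=(w^1,\dots,w^r)$,
$$\operatorname{rank}D_yw'(0,y_0)=r,\qquad\nabla_yw^{r+1}(0,y_0)=0,\qquad\nabla_mw^{r+1}(0,y_0)\ne0 .$$

Near $y_0$, the kernel of $D_y\nu_{0,y}$ lies in that of $D_yw'$ and has the same dimension. Thus $\nu_{0,y}$ is constant on the local fibres of the submersion $y\mapsto w'_y$. Let $\hat y(\vartheta)$ be a smooth local section of this submersion with $\hat y(\vartheta_0)=y_0$, where $\vartheta_0=w'_{y_0}$. Define
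$$n_1(\vartheta)=w^{r+1}(0,\hat y(\vartheta)),\qquad\psi_0(w)=w^{r+1}-n_1(w'),\qquad v_0(\vartheta)=\nabla_m\big[\psi_0(w(m,\hat y(\vartheta)))\big]_{m=0}.$$
Since $\nabla n_1(\vartheta_0)=0$, we have $v_0(\vartheta_0)\ne0$. Take a small closed ball $\Delta$ around $\vartheta_0$. Extend $n_1$ and $v_0$ from a neighbourhood of $\Delta$ to functions in $C_b^\infty$, with $v_0$ bounded away from zero. Put $v(w)=v_0(w')$ and
$$\mathcal Y=\{y:\ w'_y\in\Delta,\ \nu_{0,y}=\nu_{0,\hat y(w'_y)}\}.$$
This set contains a neighbourhood of $y_0$.

We add one more statistic to separate the observations outside $\mathcal Y$. Let $k=r+2$ and $\varphi_k(s)=e^{-|s-a|^2}$. If $w'_y\in\Delta$ and $y\notin\mathcal Y$, then
$$a\longmapsto\langle Q\varphi_k,\nu_{0,y}-\nu_{0,\hat y(w'_y)}\rangle$$
is a nonzero analytic function. By Fubini's theorem, we can fix $a$ so that it is nonzero for almost all such $y$. Let $n_2(\vartheta)=w^k(0,\hat y(\vartheta))$, extended smoothly. Let $\varrho\ge0$ be smooth with zero set $\Delta$, and put
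$$\psi_1(w)=(w^k-n_2(w'))^2+\varrho(w').$$
Then $\psi_1(w_y)>0$ for a.e. $y\notin\mathcal Y$. For $y\in\mathcal Y$, the functions $\psi_0$, $\psi_1$ and $\nabla\psi_1$ vanish at $w_y$.

The sets $\{y:\psi_1(w_y)>0,\ (\psi_0+\lambda\psi_1)(w_y)=0\}$ are disjoint for distinct $\lambda$, so one of them is null. For that $\lambda$, let $\psi=\psi_0+\lambda\psi_1$, cut off outside a neighbourhood of the bounded range of $w$.

Finally, if $y\in\mathcal Y$, then $\pi(y\mid\cdot)$ and $\pi(\hat y(w_y')\mid\cdot)$ are proportional, because $\rho$ has full support. Hence $\nu_{m,y}=\nu_{m,\hat y(w'_y)}$ for every $m$. This gives the second identity in (12). ∎

**Step 1: the second slab.** Choose $\Lambda>\|\nabla^2\psi\|_\infty$. Choose $\Theta\in C_c^\infty(\mathbb R^p;[0,1])$ equal to $0$ near the origin and to $1$ near the range of $v$. Define
$$\tilde\psi(\zeta,w)=\psi(\zeta)+\nabla\psi(\zeta)\cdot(w-\zeta),$$
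$$\hat g(\xi,\zeta,w)=-\Lambda\zeta\cdot w+\Theta(\xi)\Big[\tilde\psi(\zeta,w)-\xi\cdot v(\zeta)+\tfrac12|v(\zeta)|^2\Big].$$
Take $c_1=0$ and $g(s,z,\zeta)=\hat g(\mathcal W^{-1/2}z,\zeta,\varphi(s-z))$. On the second slab take $\ell(a)=\frac12|a^z|^2+\frac\Lambda2|a^\zeta|^2$.

Write $\eta=\zeta_1$. Since $\hat g$ is affine in $w$, the least conditional cost of ending at $(\xi,\zeta)$ is
$$F=\tfrac12|\xi-m|^2+\tfrac\Lambda2|\zeta-\eta|^2+\hat g(\xi,\zeta,w(m,y)).$$
Let $\mathcal A_0$ be the unit ball. The minimizers of $F$ are bounded uniformly over $y$ and all reachable $(m,\eta)$. Take $\mathcal A_1$ to be a ball whose interior contains the corresponding least-energy controls. The optimal expected cost from time $1^-$ is then
$$G(m,\eta)=\int L(m,y)\min_{\xi,\zeta}F\,dy .$$

**Step 2: the minimizers at $(m,\eta)=0$.** With $w=w_y$, we have $F+\frac\Lambda2|w|^2=(1-\Theta)F_0+\Theta F_1$, where
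$$F_0=\tfrac12|\xi|^2+\tfrac\Lambda2|\zeta-w|^2,\qquad F_1=\tfrac12|\xi-v(\zeta)|^2+\tfrac\Lambda2|\zeta-w|^2+\tilde\psi(\zeta,w).$$
The unique minimizer of $F_0$ is $(0,w)$, with value $0$, and $\Theta=0$ there. By Taylor's formula, the unique minimizer of $F_1$ is $(v(w),w)$, with value $\psi(w)$, and $\Theta=1$ there.

A point with $0<\Theta<1$ could minimize $F$ only by minimizing both $F_0$ and $F_1$, which is impossible. So the minimizers of $F$ are exactly $(0,w)$ if $\psi(w)>0$, $(v(w),w)$ if $\psi(w)<0$, and both points if $\psi(w)=0$.

**Step 3: $G$ is differentiable at the origin.** For a.e. $y\notin\mathcal Y$ the minimizer is unique. For $y\in\mathcal Y$, the two minimizers give the same value of $F$ and the same gradient $\nabla_\eta F=-\Lambda w_y$. Their gradients in $m$ differ by
$$-v(w_y)+\nabla_m\big[\psi(w(m,y))\big]_{m=0},$$
which is zero by (12).

A minimum of a compact, jointly $C^1$ family is differentiable wherever the active gradients coincide [15]. Hence $L\min F$ is differentiable at the origin for a.e. $y$. Its local Lipschitz constant is at most
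$$C\int\sup_{|s'-s|\le1}(\pi+|\nabla_s\pi|)(y\mid s')\,\rho(ds),$$
which is integrable in $y$ by (H2). By dominated convergence, $G$ is differentiable at the origin.

**Step 4: the first slab.** Write $\theta=(m,\eta)=\int_0^1\Xi_t\alpha_t\,dt$, where $\Xi_t$ is a continuous matrix with $\|\Xi_t\|\le C_0$. The function $G$ is bounded on the reachable set. By Step 3, there is a continuous nondecreasing function $\epsilon$ with $\epsilon(0)=0$ such that, on this set,
$$|G(\theta)-G(0)-\nabla G(0)\cdot\theta|\le|\theta|\,\epsilon(|\theta|)\le\omega(|\theta|),\qquad\omega(r)=\int_0^{2r}\epsilon .$$
The function $\omega$ is convex, nondecreasing and $C^1$, with $\omega(0)=\omega'(0)=0$. On the first slab take
$$\ell_t(a)=|a|^2+\omega(C_0|a|)-\nabla G(0)\cdot\Xi_ta ,$$
which satisfies (C). By Jensen's inequality, every policy costs at least $G(0)+\int_0^1|\alpha_t|^2dt$. Thus the zero control, followed by any Borel choice of the minimizers in Step 2, is optimal.

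**Step 5: two different adjoints.** Fix an interior point $y_0$ of $\mathcal Y$ and a small ball $O\subset\mathcal Y$ around it. Compare two such optimal policies that differ only for $y\in O$, where they choose different minimizers. At time $1^-$ and state $(s,0,0)$, their adjoints differ by
$$D(s)=\int_O\pi(y\mid s)\,\nabla\psi(w_y)\cdot(Q\varphi(s)-w_y)\,dy .$$
The function $\nabla\psi(w_{y_0})\cdot(Q\varphi-w_{y_0})$ is not identically zero, since its integral against $\nabla_m\nu_{0,y_0}$ is $v(w_{y_0})\ne0$. Hence $D\not\equiv0$ when $O$ is small.

At time $t<1$, the difference at $(s,0,0)$ is $\mathbb E[D(S_1^0)\mid S^0_t=s]$. By injectivity, it is not identically zero. Since $\operatorname{supp}\bar\mu_t=\mathbb R^p\times\{0\}\times\{0\}$, no flat derivative exists at any $t\in[0,1)$. ∎

## Appendix D. Proof of Theorem 2.10

**Step 1: regular priors are dense.** This is a version of Mazur's generic differentiability theorem. Let $(x_i)$ be dense in $\mathbb R^d$, and choose $p_i>0$ with $\sum p_i(1+|x_i|^2)<\infty$. Given $\mu\in\mathcal P_2$, put
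$$\mu^\theta=\mu+\varepsilon\sum_ip_i\theta_i\delta_{x_i},$$
with independent $\theta_i$ uniform on $(0,1)$. The function $V_0(\mu^\theta)$ is concave in each $\theta_i$. By Fubini's theorem, all its partial derivatives exist almost surely. The $i$-th one then equals $\varepsilon p_iU(x_i)$ for every $U\in M_0(\mu^\theta)$, so this set is a singleton. Normalizing and letting $\varepsilon\to0$ proves density. The $G_\delta$ property was shown in A.1.

**Step 2: regularity passes forward.** Suppose that $(s,\bar\mu_s)$ is regular, and let $U,U'\in M_t(\bar\mu_t)$ for a later time $t$ of the same slab. Proposition 2.4(a) gives $P^{\bar\alpha}_{s,t}(U-U')=0$, so $U=U'$.

If $(t_n^-,\bar\mu_{t_n^-})$ is regular, the switching argument in Step 3 of B.1 gives $\int_E\pi_yD^y\,dy=0$ for every Borel set $E$. Since $\pi_y>0$, it follows that $D^y=0$ for a.e. $y$. Thus an optimal belief started from a regular prior is almost surely regular at all times, and Lemma 2.3(b) applies.

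**Step 3: injectivity.** Under (L), injectivity follows by Fourier transformation, as in C.2. In the elliptic case we use the classical backward uniqueness argument of [22, 23].

Let $0\ne D\in\mathcal X$, and put $u(r)=e^{-\sqrt{1+|x|^2}}P^\alpha_{t-r,t}D$. Then $u\in L^\infty(H^2)$ and $u'\in L^\infty(L^2)$. Define
$$\mathcal L_r=1-\tfrac12\operatorname{div}\big((\sigma\sigma^\top)_{t-r}\nabla\,\cdot\,\big),\qquad q=(\mathcal L_ru,u)_{L^2}.$$
The Kolmogorov equation reads $u'=-\mathcal L_ru+h$, with $\|h\|^2\le Cq$. While $u\ne0$, the quotient $\lambda=q/\|u\|^2$ is absolutely continuous. Since $\mathcal L_ru-\lambda u$ is orthogonal to $u$,
$$\lambda'\le C\lambda+\frac{-2\|\mathcal L_ru-\lambda u\|^2+2(\mathcal L_ru-\lambda u,h)}{\|u\|^2}\le C'\lambda .$$
So $\lambda$ stays bounded, and $(\log\|u\|^2)'\ge-2\lambda-2\sqrt{C\lambda}$ is bounded below. Hence $u$ never vanishes, and $P^\alpha_{s,t}D\ne0$. ∎
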